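# One colouring lemma for the localised eluder dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the first-order regret bound for ℓ-UCB of Bakhtiari, Ayoub, Robertson, Janz and Szepesvári, under the same assumptions and with smaller constants. The proof rests on a greedy colouring lemma. Read in reverse, the same lemma bounds the eluder dimension of generalised linear models from below, with no packing argument. The method also extends to reinforcement learning. These two companion results of the original paper each need an extra hypothesis, as we show by counterexample.

## 1 Introduction

This paper concerns small-cost guarantees for optimistic algorithms, that is, regret bounds of the shape

$$R_n\lesssim\sqrt{n\,\eta(a_\star)\,\Gamma_n}+\Gamma_n',$$

whose leading term shrinks with the mean cost $\eta(a_\star)$ of the best action. The main theorem of Bakhtiari et al. [1, Theorem 1] is such a bound, with $\Gamma_n$ depending on the eluder dimension at small scales only. We refer throughout to the corrected arXiv version of [1].

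The proof in [1] derives a uniform Bernstein inequality from a stitched boundary for sub-ψ processes. It then imports a pigeonhole argument on disjoint dependent subsequences, and converts prediction error into regret through a self-bounding inequality. We replace each step with a few lines. Beyond elementary inequalities, the only result we quote for the main theorem is Ville's inequality.

The paper contains three results:

1. *The main theorem.* We prove the ℓ-UCB bound at full strength, with the constants $3$ and $6$ reduced to $2$ and $1$, and for a wider range of confidence widths. Appendix A is the entire proof.
2. *The lower bound.* The lemma that bounds the regret also bounds the eluder dimension from below. We recover the lower bound of [1] when $d-1\ge S/12$, and its logistic corollary for all $d\geq2$. For general links and $d\ll S$, the bound stated in [1] is false.
3. *Reinforcement learning.* A scalar telescoping sum replaces the contraction lemma of [1]. We obtain the ℓ-GOLF bound under an added condition on the class of Bellman updates. Without it, the confidence sets can be empty.

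### 1.1 Related work

*Eluder counting.* The closest predecessor of our colouring lemma is the bucket argument of Russo and Van Roy [2, Proposition 3]; see also the $\ell_1$ version of Liu et al. [3] and the expositions [4, 5]. For upper bounds, our lemma reorganises that argument as a weighted form of greedy graph colouring. Its truncated weights are what make it usable for lower bounds too. Brukhim et al. [6] use Turán's theorem to count bad rounds for a different dimension. Integrating the count over scales is standard and is also done in [1].

*Concentration.* The fixed-parameter exponential supermartingale that we use is well known [7, 8]. We observe that it suffices here, since the variance condition leaves no parameter to tune.

*Small-cost bounds.* The use of triangular discrimination comes from Foster and Krishnamurthy [9]. Square roots of value functions appear in Ayoub et al. [10] and in the contraction lemma of [1]. Ben Yahmed et al. [11] develop a different localisation for preference feedback, using the confidence sets of [1].

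*Lower bounds.* We keep the block embedding of [1], which builds on Dong et al. [12], and dispense with its Johnson–Lindenstrauss packing.

## 2 Bounded-cost bandits & the ℓ-UCB algorithm

Each action $a\in\mathcal A$ has a cost distribution $P_a$ with mean $\eta(a)$, and $a_\star$ minimises $\eta$. In round $t$ the learner picks $A_t$ and observes $Y_t\sim P_{A_t}$. Its regret is $R_n=\sum_{t\le n}(\eta(A_t)-\eta(a_\star))$.

**Algorithm.** ℓ-UCB takes a class $\mathcal F$ of functions $\mathcal A\to[0,1]$, a loss $\ell$ and nondecreasing widths $(\beta_t)_{t\ge1}$. In round $t$ it forms

$$\mathcal F_t=\Big\{f\in\mathcal F:\ \sum_{i<t}\ell(Y_i,f(A_i))\le\inf_{g\in\mathcal F}\sum_{i<t}\ell(Y_i,g(A_i))+\beta_t\Big\},$$

chooses $(f_t,A_t)$ to minimise $f(a)$ over $\mathcal F_t\times\mathcal A$, and plays $A_t$. As in [1], minimisers are taken to exist and to be chosen measurably.

Define the excess loss and its mean by

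$$\phi_f(y,a)=\ell(y,f(a))-\ell(y,\eta(a)),\qquad \bar\phi_f(a)=\int\phi_f(y,a)\,P_a(dy),$$

and let $\Phi(\mathcal F)$ and $\bar\Phi(\mathcal F)$ be the corresponding classes. For $p,q\ge0$, let $\Delta(p,q)=(p-q)^2/(p+q)$, with $\Delta(0,0)=0$. Since $\sqrt p+\sqrt q\ge\sqrt{p+q}$,

$$|\sqrt p-\sqrt q|\le\sqrt{\Delta(p,q)}.\tag{1}$$

The following collects the hypotheses of [1, Theorem 1].

**Assumption 1.** Costs lie in $[0,1]$ and $\eta\in\mathcal F$. There are $b,c,\gamma>0$ such that, for all $f\in\mathcal F$, $a\in\mathcal A$ and $Y\sim P_a$,

$$|\phi_f(Y,a)|\le b\ \text{ a.s.},\qquad \operatorname{Var}\phi_f(Y,a)\le c\,\bar\phi_f(a),\qquad \Delta(f(a),\eta(a))\le\gamma\,\bar\phi_f(a).$$

These are the boundedness, variance and triangle conditions.

## 3 Colouring & the first-order regret bound for bandits

**Definition.** Let $\Psi$ be a class of nonnegative functions. A sequence $z_1,\dots,z_m$ is an *$\epsilon$-eluder sequence* if each $t\le m$ has a witness $\psi\in\Psi$ with

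$$\sum_{i<t}\psi(z_i)\le\epsilon<\psi(z_t).$$

Write $D(\epsilon;\Psi)$ for the greatest length of such a sequence. The *localised eluder dimension* is

$$\dim^\sigma(\epsilon;\Psi)=\sup_{\epsilon\le\omega\le\sigma}D(\omega;\Psi).$$

Thus $\dim^\sigma(\sigma;\Psi)=D(\sigma;\Psi)$, and $\dim^\infty$ is the global dimension.

**Lemma 1 (Colouring).** Let $\epsilon>0$, and let points $z_1,\dots,z_n$ and functions $\psi_1,\dots,\psi_n\in\Psi$ satisfy

$$\sum_{i\le t}\min\{1,\psi_t(z_i)/\epsilon\}\le K\qquad\text{for all }t\le n.$$

Then $\#\{t:\psi_t(z_t)>\epsilon\}\le K\,D(\epsilon;\Psi)$.

**Theorem 1 (Regret of ℓ-UCB).** Let Assumption 1 hold, and fix $n\ge1$ and $\delta\in(0,1)$. Let $N_n$ be the $1/n$-covering number of $\Phi(\mathcal F)$ in the uniform metric. Run ℓ-UCB with any nondecreasing widths satisfying

$$\beta_1\ge2+3(b+c)\log(N_n/\delta).$$

Put

$$d_n^\sigma=\dim^\sigma(1/n;\bar\Phi(\mathcal F)),\qquad \Gamma_n^\sigma=\gamma\big(1+(d_n^\sigma+1)b+4d_n^\sigma\beta_n\log(1+nb)\big).$$

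Then, with probability at least $1-\delta$,

$$R_n\le\inf_{\sigma\in[1/n,b]}\Big\{2\sqrt{n\eta(a_\star)\Gamma_n^\sigma}+\Gamma_n^\sigma+\Big(\frac{4\beta_n}{\sigma}+1\Big)\dim^\sigma(\sigma;\bar\Phi(\mathcal F))\Big\}.$$

Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark.** The widths used in [1] are $\beta_t=\frac52+15(2b+c)\log(N_nh_t/\delta)$, with $h_t=e+\log(1+t)$, and they meet our condition. The bound there has $3\sqrt{n\eta(a_\star)\Gamma_n^\sigma}+6\Gamma_n^\sigma+1$ in place of our first two terms. Theorem 1 therefore contains [1, Theorem 1].

### 3.1 The lemma in reverse: a lower bound for generalised linear models

Let $U$ be a closed interval. Call a link $\mu:U\to[0,1]$ and a loss $\ell$ *compatible* if $\mu$ is Lipschitz, $\inf\dot\mu>0$, $|\ddot\mu|\le M\dot\mu$ for some $M\ge1$, and $\partial_u\ell(y,\mu(u))=\mu(u)-y$.

An *instance* consists of a closed action set $\mathcal A$ in the unit ball of $\mathbb R^d$, a closed convex set $\Theta$ in the ball of radius $S$, and a parameter $\theta_\star\in\Theta$, with $\langle a,\theta\rangle\in U$ on $\mathcal A\times\Theta$. The model is $\mathcal F=\{\mu(\langle\cdot,\theta\rangle):\theta\in\Theta\}$, and action $a$ has the deterministic cost $\mu(\langle a,\theta_\star\rangle)$.

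**Theorem 2 (Lower bound).** Let $(\mu,\ell)$ be compatible, $S\ge4/M$ and $[-S,0]\subset U$. Put

$$\alpha=\frac{MS}2,\qquad\tilde\kappa=\frac{\dot\mu(0)}{2\dot\mu(-S/2)}.$$

For every integer $1\le k\le d-1$ there is an instance such that, for all $\epsilon\le\dot\mu(0)/(2M^2)$ and $p\in[0,1]$,

$$\dim^\infty(\epsilon;\bar\Phi(\mathcal F))\ge\frac{d-1}{4k}\,\tilde\kappa^{\,p}\exp\Big(-\frac{p^2\alpha^2}{2k}\Big).$$

The proof is in Appendix B. When $d-1\ge\alpha^2$, taking $k=\lceil\alpha^2\rceil$ and $p=1$ gives a dimension of at least $\tilde\kappa/7$, linear in the curvature ratio.

To compare with [1], let $\Lambda=(\log\tilde\kappa)_+$ and $k=\min\{\lfloor S\rfloor,d-1\}\ge1$. Since $\Lambda\le\alpha$ and $k\le2\alpha$, we may take $p=k\Lambda/(2\alpha^2)$, which gives

$$\dim^\infty(\epsilon;\bar\Phi(\mathcal F))\ge\frac{d-1}{4k}\exp\Big(\frac{3k\Lambda^2}{2M^2S^2}\Big).\tag{2}$$

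The bound stated in [1, Theorem 2] is

$$\frac{d-1}{4k}\exp\min\Big\{\frac k{16},\ \frac{\Lambda^2}{8SM^2+4\Lambda}\Big\}.\tag{3}$$

If $d-1\ge S/12$, then $k\ge S/12$, and (2) implies (3).

For the sigmoid link, $M=1$ and $\tilde\kappa=\frac12\cosh^2(S/4)$. Here $\log\tilde\kappa$ is convex in $S$ and negative at $0$, so $(\log\tilde\kappa)/S$ is increasing. It exceeds $1/25$ at $S=4$. Hence the exponent in (2) is at least $k/420$ for all $S\ge4$ and $d\ge2$, which improves on the $k/4300$ of the logistic corollary in [1].

For general links, some restriction on $d$ is unavoidable.

**Proposition 1.** For every sufficiently large $d$ there is a compatible pair, with $M=1$ and $S=d^4$, for which every instance has $\dim^\infty(\dot\mu(0)/2;\bar\Phi(\mathcal F))$ smaller than (3).

Appendix B.1 gives the example. The proof in [1] does not cover this regime, because its last estimate treats $k$ as comparable to $S$.

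## 4 The first-order regret bound for reinforcement learning

Consider an episodic MDP with horizon $H$, initial state $s_1$, kernels $P_h$, and costs $c_h\in[0,1]$ that total at most one per episode. Let $\mathcal Q$ be the set of $H$-tuples of $[0,1]$-valued functions of a state–action pair $x$. For $f\in\mathcal Q$, set $f_{H+1}=0$ and $f_h^\wedge(s)=\min_af_h(s,a)$, and define

$$(\mathcal Tf)_h(x)=c_h(x)+\int f_{h+1}^\wedge(s')\,P_h(ds'\mid x),\qquad y_h^f(x,s')=1\wedge\big(c_h(x)+f^\wedge_{h+1}(s')\big).$$

Let $q^\star=\mathcal Tq^\star$ and $v^\star=q_1^{\star\wedge}(s_1)$. The policy greedy for $f$ has expected total cost $v^f$ and stage-$h$ state–action law $\nu_h^f$.

**Algorithm.** ℓ-GOLF takes classes $\mathcal F,\mathcal G\subset\mathcal Q$. With $(X_h^i,S_{h+1}^i)$ the stage-$h$ transition of episode $i$, let

$$L_h^t(f,g)=\sum_{i<t}\ell\big(y_h^f(X_h^i,S_{h+1}^i),\,g_h(X_h^i)\big),$$

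$$\mathcal F^t=\Big\{f\in\mathcal F:\ L_h^t(f,f)\le\inf_{g\in\mathcal G}L_h^t(f,g)+\beta_t\ \text{ for all }h\Big\}.$$

In episode $t$, it acts greedily for a minimiser $f^t$ of $f_1^\wedge(s_1)$ over $\mathcal F^t$. Its regret is $R_n=\sum_{t\le n}(v^{f^t}-v^\star)$.

Suppressing the arguments $(x,s')$, define for $f\in\mathcal F$ and $g\in\mathcal G$

$$\phi_h^f=\ell(y_h^f,f_h)-\ell(y_h^f,(\mathcal Tf)_h),\qquad \chi_h^g=\ell(y_h^{q^\star},g_h)-\ell(y_h^{q^\star},q_h^\star).$$

A bar denotes the mean over $s'\sim P_h(\cdot\mid x)$.

**Assumption 2 (as in [1]).** We have $q^\star\in\mathcal F$ and $\mathcal T\mathcal F\subset\mathcal G$. For all $f,h,x$, with $s'\sim P_h(\cdot\mid x)$,

$$|\phi_h^f|\le b\ \text{ a.s.},\qquad\operatorname{Var}\phi_h^f\le c\,\bar\phi_h^f,\qquad\Delta(f_h,(\mathcal Tf)_h)\le\gamma\,\bar\phi_h^f.$$

For each $h$, the class $\{\phi_h^f:f\in\mathcal F\}$ is covered by $N_n$ uniform balls of radius $1/n$.

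**Assumption 3 (not in [1]).** The classes $\{\chi_h^g:g\in\mathcal G\}$ satisfy the same boundedness, variance and covering conditions.

**Theorem 3 (Regret of ℓ-GOLF).** Let Assumptions 2 and 3 hold, and use nondecreasing widths with $\beta_1\ge2+3(b+c)\log(2HN_n/\delta)$. Let $\Psi_h$ be the class of maps $\nu\mapsto\int\bar\phi_h^f\,d\nu$, $f\in\mathcal F$, on $\{\nu_h^g:g\in\mathcal F\}$. Put

$$d_n^\sigma=\sum_h\dim^\sigma(1/n;\Psi_h),\qquad\Gamma_n^\sigma=\gamma\big(H+(d_n^\sigma+H)b+4d_n^\sigma\beta_n\log(1+nb)\big).$$

Then, with probability at least $1-\delta$,

$$R_n\le\inf_{\sigma\in[1/n,b]}\Big\{2\sqrt{Hnv^\star\Gamma_n^\sigma}+H\Gamma_n^\sigma+\Big(\frac{4\beta_n}\sigma+1\Big)\sum_h\dim^\sigma(\sigma;\Psi_h)\Big\}.$$

The proof is in Appendix C. The corresponding constants in [1] are $5$ and $12$.

**Remark.** Assumption 3 serves only to ensure that $q^\star\in\mathcal F^t$. In [1] this inclusion is asserted to hold deterministically, but it can fail. Take $H=3$, one action, $S_2$ uniform on $[0,1]$, and $S_3$ an independent fair bit that equals the only cost. Use the squared loss, $\mathcal F=\{q^\star\}$ and $\mathcal G=\mathcal Q$. Every $\phi_h^f$ vanishes, so Assumption 2 holds with $N_n=1$. Yet $L_2^t(q^\star,q^\star)=(t-1)/4$, while almost surely some $g$ interpolates the data. So $\mathcal F^t$ is empty once $(t-1)/4>\beta_t$. The original GOLF analysis [13] likewise pays for covering $\mathcal G$.

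## 5 Conclusion

The regret bound for ℓ-UCB follows from a greedy colouring, an exponential supermartingale and a comparison of square roots. The colouring bounds the number of badly predicted points in terms of the eluder dimension. When the dimension is known, this bounds regret. When the points are known, it bounds the dimension.

# Appendices

## A Proof of the bandit regret bound, Theorem 1

### A.1 Colouring

*Proof of Lemma 1.* Discard every $t$ with $\psi_t(z_t)\le\epsilon$, which preserves the hypothesis. Colour the remaining indices in increasing order, using $\lfloor K\rfloor$ colours.

In the sum for index $t$, the term $i=t$ equals $1$, so the earlier terms total at most $K-1<\lfloor K\rfloor$. Hence the earlier terms of some colour total less than $1$. Give $t$ that colour.

None of those terms was truncated, so $\psi_t$ sums to less than $\epsilon$ over the earlier points of that colour. Each colour class is therefore an $\epsilon$-eluder sequence, and has at most $D(\epsilon;\Psi)$ members. ∎

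### A.2 Concentration

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma 2.** Let $Z_1,\dots,Z_n$ be adapted to a filtration with conditional expectations $\mathbb E_t$. Let $\Phi$ be a function class covered by $N$ uniform balls of radius $1/n$. Suppose that, for some $v>0$ and all $\phi\in\Phi$ and $t\le n$,

$$|\phi(Z_t)|\le v,\qquad\mathbb E_{t-1}\phi(Z_t)^2\le v\,\mathbb E_{t-1}\phi(Z_t)\qquad\text{a.s.}$$

Write $S_t(\phi)=\sum_{i\le t}\phi(Z_i)$, $\bar S_t(\phi)=\sum_{i\le t}\mathbb E_{i-1}\phi(Z_i)$ and $\beta_0=2+3v\log(N/\delta)$. With probability at least $1-\delta$, for all $\phi\in\Phi$ and $0\le t\le n$,

$$S_t(\phi)\ge-\beta_0\qquad\text{and}\qquad\bar S_t(\phi)\le4\max\{\beta_0,S_t(\phi)\}.$$

*Proof.* Let $\lambda=1/(3v)$ and $m=\mathbb E_{t-1}\phi(Z_t)\ge0$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

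$$\mathbb E_{t-1}e^{-\lambda\phi(Z_t)}\le1-\lambda m+\lambda^2vm\le e^{-2\lambda m/3}.$$

So $\exp\{\lambda(\frac23\bar S_t(\phi)-S_t(\phi))\}$ is a supermartingale. Apply Ville's inequality at level $\delta/N$ to one member of $\Phi$ from each ball that meets $\Phi$. Every $\phi\in\Phi$ is within $2/n$ of such a member $\phi'$. Thus, with probability at least $1-\delta$, for all $\phi$ and $t$,

$$0\le\tfrac23\bar S_t(\phi')\le S_t(\phi')+3v\log(N/\delta)\le S_t(\phi)+\beta_0.$$

This gives the first claim. It also gives $\bar S_t(\phi)\le2+\frac32(S_t(\phi)+\beta_0)$, which implies the second because $\beta_0\ge2$. ∎

### A.3 The regret bound

*Proof of Theorem 1.*

**Confidence sets.** Apply Lemma 2 to $\Phi(\mathcal F)$ and $Z_t=(Y_t,A_t)$, with $\mathbb E_{t-1}$ conditioning on the past and on $A_t$. We may take $v=b+c$, since $\mathbb E\phi_f^2=\operatorname{Var}\phi_f+\bar\phi_f^2\le(c+b)\bar\phi_f$. Work on the resulting event.

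The first conclusion of the lemma gives $\eta\in\mathcal F_t$ for all $t\le n$. Since $f_t\in\mathcal F_t$ and $\eta\in\mathcal F$, we have $S_{t-1}(\phi_{f_t})\le\beta_t$. The second conclusion then gives

$$\sum_{i<t}\bar\phi_{f_t}(A_i)\le4\beta_n\qquad\text{for all }t\le n.\tag{4}$$

**Counting.** Put $w_t=\bar\phi_{f_t}(A_t)$. By (4), Lemma 1 applies with $K=1+4\beta_n/\epsilon$, so for every $\epsilon>0$,

$$\#\{t\le n:w_t>\epsilon\}\le(1+4\beta_n/\epsilon)\,D(\epsilon;\bar\Phi(\mathcal F)).\tag{5}$$

Fix $\sigma\in[1/n,b]$. Integrating, and bounding the count by $n$ when $\epsilon<1/n$,

$$\sum_{t\le n}(w_t\wedge\sigma)=\int_0^\sigma\#\{t:w_t>\epsilon\}\,d\epsilon\le1+d_n^\sigma\big(\sigma+4\beta_n\log(n\sigma)\big)\le\Gamma_n^\sigma/\gamma.\tag{6}$$

**Regret.** As $\eta\in\mathcal F_t$, optimism gives $f_t(A_t)\le\eta(a_\star)$. By (1) and the triangle condition,

$$\sqrt{\eta(A_t)}\le\sqrt{\eta(a_\star)}+\sqrt{\gamma w_t}.$$

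Square this when $w_t\le\sigma$, and otherwise bound the regret of the round by $1$:

$$\eta(A_t)-\eta(a_\star)\le2\sqrt{\eta(a_\star)\,\gamma\,(w_t\wedge\sigma)}+\gamma\,(w_t\wedge\sigma)+\mathbf 1\{w_t>\sigma\}.\tag{7}$$

Sum over $t$. By Cauchy–Schwarz and (6), the first two terms contribute at most $2\sqrt{n\eta(a_\star)\Gamma_n^\sigma}+\Gamma_n^\sigma$. The third is bounded by (5) at $\epsilon=\sigma$. The event does not depend on $\sigma$, so we may take the infimum. ∎

## B Proof of the lower bound, Theorem 2

For a compatible pair, $\log\dot\mu$ is $M$-Lipschitz. The expected excess loss of $\theta$ at $a$ is $G(\langle a,\theta_\star\rangle,\langle a,\theta\rangle)$, where

$$G(u,v)=\int_u^v(\mu(s)-\mu(u))\,ds=\int_u^v(v-s)\,\dot\mu(s)\,ds.$$

*Proof of Theorem 2.* Choose $m=\lfloor(d-1)/k\rfloor\ge(d-1)/(2k)$ disjoint blocks of $k$ coordinates among $2,\dots,d$. Let $X$ consist of all $m2^k$ unit vectors with entries $\pm k^{-1/2}$ on one block and zero elsewhere. For $x\in X$, put

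$$a_x=\frac{e_1+x}{\sqrt2},\qquad\theta_x=\frac{S(x-e_1)}{\sqrt2},\qquad\theta_\star=-\frac{Se_1}{\sqrt2}.$$

Let $\mathcal A=\{a_x:x\in X\}$, and let $\Theta$ be the convex hull of $\theta_\star$ and the $\theta_x$. This is an instance, because $\langle a_y,\theta_\star\rangle=-S/2$ and $\langle a_y,\theta_x\rangle=\frac S2(\langle x,y\rangle-1)\in[-S,0]$.

Let $\psi_x$ be the expected excess loss of $\theta_x$, and let $\omega=\dot\mu(0)/(2M^2)$. Since $\alpha\ge2$,

$$\psi_x(a_x)=G(-S/2,0)\ge\dot\mu(0)\int_0^{S/2}se^{-Ms}\,ds\ge2(1-3e^{-2})\,\omega>\omega.$$

If $y$ is in a different block from $x$, then $\psi_x(a_y)=0$. Otherwise, with $r=S|\langle x,y\rangle|/2$,

$$\psi_x(a_y)\le\dot\mu(-S/2)\int_0^r(r-s)e^{Ms}\,ds\le\frac{\omega}{\tilde\kappa}\,e^{\alpha|\langle x,y\rangle|}.$$

Using $\min\{1,z\}\le z^p$ and $e^{|z|}\le e^z+e^{-z}$, and summing over sign patterns,

$$\sum_{y\in X}\min\{1,\psi_x(a_y)/\omega\}\le2^{k+1}\tilde\kappa^{-p}\cosh^k(p\alpha/k)\le2^{k+1}\tilde\kappa^{-p}e^{p^2\alpha^2/(2k)}=:K.$$

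Lemma 1, applied to the pairs $(a_x,\psi_x)$ in any order, gives $D(\omega;\bar\Phi(\mathcal F))\ge m2^k/K$. Since $\epsilon\le\omega$, the claim follows. ∎

### B.1 Proof of Proposition 1 (the counterexample)

No other result depends on this subsection. Let $d$ be large, $S=d^4$, $w=d^3$ and $U=[-S,0]$. Define

$$\mu(-S)=0,\qquad\dot\mu(u)=\frac12\Big(e^u+\frac1{S^2+e^w/\cosh(u+S/2)}\Big),\qquad\ell(y,\mu(u))=\int_{-S}^u\mu(s)\,ds-yu.$$

Both summands of $\dot\mu$ have logarithmic derivative in $[-1,1]$, and $\mu,\dot\mu\le1$. So the pair is compatible with $M=1$. Also $\tilde\kappa\ge e^w/4$, so (3) equals $\frac14e^{(d-1)/16}$ for large $d$. We show that every instance has dimension $O(d^9\log d)$.

Note that $\dot\mu(u)\le(e^u+S^{-2})/2$ everywhere, and $\dot\mu\ge1/(4S^2)$ outside $J=[-S/2-w,-S/2+w]$.

Take an $\omega$-eluder sequence $(a_t)$ with $\omega\ge\dot\mu(0)/2\ge1/4$ and witnesses $(\theta_t)$. Put $x_{it}=\langle a_i,\theta_t-\theta_\star\rangle$. We use the standard elliptical potential bound: if a subsequence of length $N$ satisfies $|x_{tt}|\ge r\ge1/2$ and $\sum_{i<t}x_{it}^2\le Qr^2$, with $Q\ge1$ and indices restricted to the subsequence, then

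$$N\le4Qd\log(1+16S^2N).\tag{8}$$

Indeed, $V_t=I/(16S^2)+\sum_{i<t}a_ia_i^\top$ satisfies $\|\theta_t-\theta_\star\|_{V_t}^2\le2Qr^2$, so $\|a_t\|_{V_t^{-1}}^2\ge1/(2Q)$ by Cauchy–Schwarz. Hence $(1+\frac1{2Q})^N\le\det V_{N+1}/\det V_1\le(1+16S^2N)^d$, which gives (8).

Split the sequence according to $u=\langle a_t,\theta_\star\rangle$. Both parts are $\omega$-eluder sequences with the same witnesses.

*Terms with $u>-S/4$.* The first eighth of any segment from $u$ to $u+x\in U$ avoids $J$, so

$$x^2/(64S^2)\le G(u,u+x)\le x^2/2.$$

Thus (8) applies with $r=\sqrt{2\omega}$ and $Q=32S^2$, and there are $O(d^9\log d)$ such terms.

*Terms with $u\le-S/4$.* The upper bound on $\dot\mu$ gives $G(u,u+x)\le\frac14+\frac12\max\{1,Se^{-S/4}\}<1$. So $\omega<1$ if any such term exists. For $|x|<S/8$ the same bound gives $G(u,u+x)\le1/128<\omega$, so $|x_{tt}|\ge S/8$.

The lower bound on $\dot\mu$ gives $G(u,u+x)\ge(|x|-2w)_+^2/(8S^2)$, and hence

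$$x^2\le16S^2G(u,u+x)+8w^2.$$

If there were at least $d^2$ such terms, the first $d^2$ would satisfy $\sum_{i<t}x_{it}^2\le16S^2+8w^2d^2=24S^2$. Then (8), with $r=S/8$ and $Q=1536$, would give $d^2=O(d\log d)$. So for large $d$ there are fewer than $d^2$ such terms. ∎

## C Proof of the reinforcement learning bound, Theorem 3

**Confidence sets.** For each $h$, apply Lemma 2 at level $\delta/(2H)$ to each of $\{\phi_h^f\}$ and $\{\chi_h^g\}$, with $Z_t=(X_h^t,S_{h+1}^t)$. Here $\mathbb E_{t-1}$ conditions on the earlier episodes and on $f^t$. The second-moment condition holds with $v=b+c$ given $X_h^t$, and is preserved by averaging over $X_h^t$.

The first conclusion, for $\chi_h^g$, gives $q^\star\in\mathcal F^t$. As $f^t\in\mathcal F^t$ and $\mathcal Tf^t\in\mathcal G$, we have $S_{t-1}(\phi_h^{f^t})\le\beta_t$. The second conclusion then gives

$$\sum_{i<t}\int\bar\phi_h^{f^t}\,d\nu_h^{f^i}\le4\beta_n.$$

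**Counting.** Put $w_{t,h}=\int\bar\phi_h^{f^t}\,d\nu_h^{f^t}$ and fix $\sigma\in[1/n,b]$. Deriving (5) and (6) for each $\Psi_h$ and summing over $h$,

$$\#\{(t,h):w_{t,h}>\sigma\}\le\Big(1+\frac{4\beta_n}\sigma\Big)\sum_hD(\sigma;\Psi_h),\qquad\sum_{t,h}(w_{t,h}\wedge\sigma)\le\Gamma_n^\sigma/\gamma.\tag{9}$$

**Regret.** Fix $t$, write $f=f^t$, and let $\mathbb E$ be the expectation over a trajectory of the policy greedy for $f$. Define

$$m_h=\mathbb E\Big[\sum_{j<h}c_j(X_j)+f_h(X_h)\Big],\qquad h=1,\dots,H+1.$$

Then $m_{H+1}=v^f$, and $m_1\le v^\star$ by optimism. Since the policy is greedy, $m_{h+1}=\mathbb E[\sum_{j<h}c_j(X_j)+(\mathcal Tf)_h(X_h)]$. Cauchy–Schwarz and the triangle condition give, with all functions evaluated at $X_h$,

$$(m_{h+1}-m_h)^2\le\mathbb E[f_h+(\mathcal Tf)_h]\;\mathbb E[\Delta(f_h,(\mathcal Tf)_h)]\le(m_h+m_{h+1})\,\gamma w_{t,h}.$$

By (1), $\sqrt{m_{h+1}}-\sqrt{m_h}\le\sqrt{\gamma w_{t,h}}$. Telescoping and Cauchy–Schwarz yield

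$$\sqrt{v^{f^t}}\le\sqrt{v^\star}+\sqrt{\gamma H\sum_hw_{t,h}}.$$

Square this when every $w_{t,h}\le\sigma$, and otherwise bound the regret of the episode by $1$, as in (7). Summing over $t$ with Cauchy–Schwarz and (9) gives the stated bound. ∎
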